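# A Short Proof That Linear Learning Matches Bayesian Decisions in Volatile Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden state moves symmetrically among $K\ge 2$ values, and an agent must predict a noisy, symmetric signal of it. Klumpp (2005) showed that if the switching rate is at least an explicit threshold, exponential smoothing with weight at least one half on the newest signal yields the same long-run decisions and payoffs as Bayes' rule. We give a short proof of this result. Its core is one chain of inequalities: if every state is believed more likely than a given false signal, this remains true after updating, and the state just signaled becomes the most likely one. No fixed points, concavity, or comparative statics are needed. The proof covers the whole parameter range of the theorem, including the threshold itself, and arbitrary initial beliefs.

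## 1 Introduction

An agent with finitely many actions can hold wrong beliefs and still act correctly. When is a rule of thumb therefore just as good as Bayes' rule? Klumpp (2005) studies this question for exponential smoothing in a symmetric $K$-state switching environment. His main theorem, Proposition 2, gives a threshold for the switching rate at and above which any smoothing rule with weight at least $1/2$ on the newest signal loses nothing. In this region both the Bayesian and the linear learner simply follow the last signal. This is easy to see for the linear learner, so the substance of the theorem concerns the Bayesian.

Whether a Bayesian follows the last signal has been asked in several fields, mostly for two states. In information theory the question goes back to Drake (1965). Phamdo and Farvardin (1994) compute critical noise levels for binary symmetric sources, and Ordentlich and Weissman (2006) treat binary Markov sources by determining the support of the posterior. In economics, Monte and Said (2014) characterize changing environments in which two memory states suffice. In physics, Bauer et al. (2014) and Bechhoefer (2015) locate such thresholds through a fixed point of the filter.¹

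For general $K$ we know of two derivations of the threshold. Both go through the limiting belief after an infinite run of identical signals. Klumpp shows in a five-step lemma that this belief exists, bounds every ergodic set of beliefs, and moves monotonically with the parameters. He then evaluates it at the threshold, checks an indifference condition, and treats the boundary cases separately. Lathouwers and Bechhoefer (2017) take a long run followed by one contrary signal as the critical history, and solve for the parameters at which it produces a tie.²

The present proof dispenses with the limiting belief. Let $p$ be the probability of a correct signal and $q$ that of each false one. We check directly that Bayes' rule preserves the property that *every state has probability above $q$*. Under this property every state also has probability below $p$, so the prior odds between two states are below $p/q$. A new signal carries likelihood ratio $p/q$ and thus always prevails.

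The theorem is Klumpp's, and so are the idea of confining beliefs to a smaller simplex and the observation that fast linear rules follow the last signal. The numbers $q$ and $p$ appear in his proof as the values of his belief bounds at the threshold. Bounding the range of beliefs is also familiar from the binary literature, and we claim no novelty for $K=2$. Our contribution is to use one explicit simplex for all switching rates in the theorem and to verify its invariance in a single step.

Section 2 sets up the model, and Section 3 defines the performance measures. Section 4 states the results, and Section 5 discusses the argument and an extension. The proofs are in Appendix A.

¹ Rare switching is a different regime. For recent error rates of moving averages there, see Pambukyan and Nersisyan (2026).

² Their equation (13a) is the smaller root of $\varepsilon=\varepsilon^*$ in (3) below, solved for $1-p$.

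## 2 Learning About a Changing State

We use Klumpp's model. There are $K\ge2$ states, and the first state $\omega_1$ is uniformly distributed. Between periods, the state stays put with probability $1-\varepsilon$ and moves to each other value with probability $\delta=\varepsilon/(K-1)$. Given the states, signals are independent. The signal $m_t$ equals $\omega_t$ with probability $p$ and each other value with probability $q=(1-p)/(K-1)$. (Klumpp writes $\hat\varepsilon$ and $\hat p$ for $\delta$ and $q$.) The standing assumptions are $0<\varepsilon<1-1/K$ and $1/K<p<1$, so that

$$0<\delta<1/K,\qquad 0<q<1/K<p,\qquad p+(K-1)q=1 .$$

In period $t$ the agent names a state, and earns one if it equals $m_t$ and zero otherwise. Her belief about $\omega_t$ before she sees $m_t$ is a point $\sigma_t$ of the unit simplex $\Delta_K$. Under belief $\sigma$, action $k$ has expected payoff $q+(p-q)\sigma^k$, so she chooses a largest coordinate of $\sigma$. Ties may be broken in any way.

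### 2.1 Bayesian learning

After signal $m$, state $k$ has posterior probability $w^k/Z$, where

$$w^m=p\sigma^m,\qquad w^k=q\sigma^k\quad(k\ne m),\qquad Z=\sum_k w^k=q+(p-q)\sigma^m .$$

A state with probability $x$ today has probability $(1-\varepsilon)x+\delta(1-x)=\delta+(1-K\delta)x$ tomorrow. Bayesian beliefs therefore obey $\sigma_{t+1}=B(\sigma_t,m_t)$, with

$$B^k(\sigma,m)=\delta+(1-K\delta)\,\frac{w^k}{Z}. \tag{1}$$

The correct initial belief is the uniform one, but we allow the recursion to start anywhere in $\Delta_K$.

### 2.2 Linear learning

Let $i(m)$ be the $m$th vertex of $\Delta_K$ and fix $\alpha\in(0,1)$. The linear learner's beliefs obey $\tilde\sigma_{t+1}=L(\tilde\sigma_t,m_t)$, with

$$L(\sigma,m)=(1-\alpha)\sigma+\alpha\, i(m). \tag{2}$$

## 3 Measures of Relative Performance

Write $d_t$ for the Bayesian's action and $\tilde d_t$ for the linear learner's. The error probability $D(\alpha)$ is the limiting fraction of periods in which $d_t\neq\tilde d_t$. The average payoffs $v_B$ and $v_L(\alpha)$ are the limiting fractions of periods in which $d_t=m_t$ and $\tilde d_t=m_t$, respectively. Blind guessing earns $1/K$, and the two measures of relative consumption are

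$$C(\alpha)=\frac{v_L(\alpha)}{v_B},\qquad C^*(\alpha)=\frac{v_L(\alpha)-1/K}{v_B-1/K}.$$

## 4 Bounded Beliefs and Optimal Decisions

Klumpp's condition on the switching rate is

$$\varepsilon\ \ge\ \varepsilon^*\equiv\frac{p(1-p)(K-1)}{p(K-2)+1}. \tag{3}$$

Since $p(K-2)+1=(K-1)(p+q)$ and $1-p=(K-1)q$, it says exactly that

$$\delta(p+q)\ \ge\ pq. \tag{4}$$

Consider the set of beliefs

$$G=\{\sigma\in\Delta_K:\ \sigma^k>q\ \text{ for all }k\}.$$

An agent who starts from the uniform belief and sees one signal assigns posterior probability $q$ to each state that was not signaled. A belief thus lies in $G$ when the whole past discredits no state as much as one fresh signal would. Under (3), switching erodes old evidence quickly enough for this to persist:

**Lemma 1.** *Assume (3). If $\sigma\in G$, then for every signal $m$ the belief $B(\sigma,m)$ lies in $G$ and has its unique largest coordinate at $m$.*

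The uniform belief lies in $G$, so by induction the Bayesian always follows the last signal. A linear learner with $\alpha\ge1/2$ and the same initial belief does so too. This leads to Klumpp's theorem:

**Proposition 2.** *Let $K\ge2$, $1/K<p<1$, $\varepsilon^*\le\varepsilon<1-1/K$, and $1/2\le\alpha<1$. For any initial beliefs, with probability one,*

$$D(\alpha)=0\qquad\text{and}\qquad C(\alpha)=C^*(\alpha)=1 .$$

*If both initial beliefs are uniform, then $d_t=\tilde d_t=m_{t-1}$ for all $t\ge2$ along every sequence of signals.*

The inequalities that define $G$ are strict, and they stay strict when $\varepsilon=\varepsilon^*$. For this reason the threshold needs no separate treatment.

## 5 Discussion: Comparison and Extension

### 5.1 What is saved

Klumpp's argument uses the tightest bound on long-run beliefs. That bound is defined implicitly and depends on $\varepsilon$, so it must be constructed and its variation with $\varepsilon$ determined. Decisions depend only on whether the odds stay below $p/q$, and for this the cruder set $G$ suffices. The one computation that remains is (5) in the appendix. Its equality case corresponds to Klumpp's evaluation of his bound at $\varepsilon^*$.

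### 5.2 Unknown and varying rates of change

Klumpp (2005, Section 7.3) raises the case of a fluctuating switching rate. Because $G$ does not depend on $\varepsilon$, Lemma 1 covers this case as long as the rate stays in $[\varepsilon^*,1-1/K)$.

Suppose that a sequence of rates in this interval is drawn at the outset from any distribution, independently of the uniform state $\omega_1$, and is not observed. Given the rates and the signals $m_1,\dots,m_{t-1}$, induction with Lemma 1 shows that $\omega_t=m_{t-1}$ is strictly more likely than $\omega_t=k$ for each other $k$. Averaging over the posterior distribution of the rates preserves these inequalities. The Bayesian thus still follows the last signal in every period $t\geq 2$, and learning the rate has no value for her decisions.

## Appendix A: Proofs

### Proof of Lemma 1

Let $\sigma\in G$. Every coordinate of $\sigma$ exceeds $q$, so every coordinate is below $1-(K-1)q=p$. Hence, for $k\ne m$,

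$$p\sigma^m>pq>q\sigma^k>q^2\qquad\text{and}\qquad Z<S\equiv q+(p-q)p=p^2+(K-1)q^2 .$$

As $1-K\delta>0$, formula (1) gives $B^m(\sigma,m)>B^k(\sigma,m)>\delta+(1-K\delta)q^2/S$. By (4),

$$\delta+(1-K\delta)\frac{q^2}{S}\;=\;\frac{q^2+\delta(p^2-q^2)}{S}\;\ge\;\frac{q^2+pq(p-q)}{S}\;=\;q. \tag{5}$$

Thus $B^m(\sigma,m)>B^k(\sigma,m)>q$ for all $k\neq m$. ∎

### Proof of Proposition 2

Steps 1 and 2 prove the result for the model's uniform prior. Step 3 extends it to other initial beliefs.

**Step 1: Decisions.** The uniform belief lies in $G$ because $1/K>q$. By Lemma 1 and induction, $\sigma_t\in G$ and $d_t=m_{t-1}$ for all $t\ge2$. Rule (2) keeps positive coordinates positive, so $\tilde\sigma_t$ gives weight more than $\alpha\ge1/2$ to $m_{t-1}$. Hence $\tilde d_t=m_{t-1}$ as well, and $D(\alpha)=0$.

**Step 2: Payoffs.** The two agents earn the same from period 2 on. It remains to check that the common average converges and that the denominators of $C$ and $C^*$ are nonzero. The pairs $(\omega_t,m_t)$ form a stationary finite Markov chain with positive transition probabilities. By the strong law for such chains, the frequency of any set of transitions converges almost surely to its stationary probability. So $v_B=v_L(\alpha)=\Pr[m_2=m_1]$. By Lemma 1, $\sigma_2^{m_1}$ is the unique largest coordinate of $\sigma_2$ and hence exceeds $1/K$. Therefore

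$$\Pr[m_2=m_1]=\mathrm E\big[q+(p-q)\sigma_2^{m_1}\big]>q+\frac{p-q}{K}=\frac1K ,$$

and $C(\alpha)=C^*(\alpha)=1$.

**Step 3: Other initial beliefs.** Finitely many periods do not affect long-run averages. It is thus enough to show that each agent, almost surely, follows the last signal from some period on.

For the linear learner, $L^m(\sigma,m)\ge1/2$, while $L^k(\sigma,m)\le\sigma^k/2$ for $k\ne m$. She therefore follows the signal unless $\sigma=i(k)$ for some $k\neq m$. This exception occurs at most once, since afterwards two coordinates are positive forever.

For the Bayesian, by Lemma 1 we need only show that her belief reaches $G$. Suppose $\sigma\notin G$, so that $s=\min_k\sigma^k\le q$, and suppose the signal names a least likely state. Then $Z\le S_0\equiv q+(p-q)q<S$, and $w^k\ge qs$ for all $k$. By (1), the minimum coordinate rises by at least

$$\delta+(1-K\delta)\frac{qs}{S_0}-s .$$

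This expression is affine in $s$. It is positive at $s=0$, and by (5) and $S_0<S$ it is positive at $s=q$. So it is at least some $c>0$ on $[0,q]$. Fix an integer $n>q/c$. From any belief, $n$ consecutive signals that each name a currently least likely state lead into $G$. Given any past, each signal value has probability at least $q$. The probability of not having reached $G$ after $jn$ signals is therefore at most $(1-q^n)^j$, which tends to zero as $j\to\infty$. ∎
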